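\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}_n}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Or}{\mathbf{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\err}{\operatorname{err}}

\title[SNN: Size Thresholds and an Effective Potential]{Spectral Neural Networks: Sharp Size Thresholds and an Effective Potential}
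\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Spectral Neural Network (SNN) is trained to reproduce the lowest eigenvectors of a graph Laplacian. Consider an $\eps$-graph on $n$ samples from an $m$-dimensional manifold. For $n\eps^{m+4}\gtrsim\log n$, Li, Sonthalia and Garc\'ia Trillos showed that about $\delta^{-m}$ parameters give accuracy $\delta+\eps^2$. We show that, for every $\gamma>0$, $O(\delta^{-\gamma})$ parameters give accuracy $\delta+(n\eps^m)^{-1/2}$, and that this holds as soon as $n\eps^m\gtrsim\log n$. The new floor is optimal. Passing it requires parameter count times depth at least $\eps^{-m}/\log^3n$, and for smooth kernels the exponent $m$ is attained. We also study the global minimizers of SNN's objective over networks below this size. For non-uniform data they are consistent if and only if $n\eps^{m+2}\to\infty$. At the critical scaling they converge to eigenfunctions of a Schr\"odinger operator whose potential is proportional to the inverse density.
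\end{abstract}

\maketitle

\section{Introduction}

Eigenvectors of graph Laplacians are a standard tool for clustering and embedding data. On large data sets it is attractive to represent them by a neural network, which can be trained on minibatches, stored compactly, and evaluated at new points \cite{Shaham,HaoChen,SpecNet2}. How much is saved depends on how small the network can be.

Let $\X=\{x_1,\dots,x_n\}$ be sampled from an $m$-dimensional manifold $\M\subset\R^d$. Let $\mathbf G_{ij}=\eta(|x_i-x_j|/\eps)$, let $\mathbf D$ be the degree matrix of $\mathbf G$, fix $a>1$, and set
\[
\Delta_n=\mathbf I-\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2},\qquad \A=(1+a)\mathbf I-\Delta_n .
\]
A Spectral Neural Network is a ReLU network $f_\theta:\R^d\to\R^r$ trained by solving
\begin{equation}\label{eq:SNN}
\min_\theta\ \ell(\Y_\theta),\qquad \ell(\Y)=\|\Y\Y^\top-\A\|_\rF^2,
\end{equation}
where $\Y_\theta\in\R^{n\times r}$ has rows $f_\theta(x_i)$. The minimizers of $\ell$ over all matrices have the form $\Y^*\Or$ with $\Or\in\mathbb O_r$ orthogonal. The columns of $\Y^*$ are the $r$ lowest orthonormal eigenvectors of $\Delta_n$, each multiplied by the square root of its eigenvalue for $\A$. In particular $\|\Y^*\|_\rF$ is of order one.

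The approximation theory of this model was begun by Li, Sonthalia and Garc\'ia Trillos. Their main approximation theorem \cite[Section 2.1]{LST} provides, with probability at least $1-C\eps^{-6m}\exp(-cn\eps^{m+4})$, a network with $N$ nonzero parameters such that
\begin{equation}\label{eq:LST}
\sqrt n\,\|\Y_\theta-\Y^*\|_{\infty,\infty}\le C(\delta+\eps^2),\qquad N\le C\delta^{-m}\log(2/\delta).
\end{equation}
Here $\|\cdot\|_{\infty,\infty}$ is the largest absolute entry, and we have absorbed the ambient dimension into $C$. Their result on global minimizers of \eqref{eq:SNN} uses networks of width at least $\eps^{-m}$. We address three questions that these results leave open.

\begin{tcolorbox}
\begin{enumerate}[nosep,leftmargin=*]
\item[Q1] Are the exponent $m$, the floor $\eps^2$, and the restriction on $n\eps^{m+4}$ in \eqref{eq:LST} necessary?
\item[Q2] Is there an accuracy that small networks cannot reach, and what does it cost to pass it?
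\item[Q3] What does a global minimizer of \eqref{eq:SNN} compute when the network is small?
\end{enumerate}
\end{tcolorbox}

\smallskip\noindent\textbf{Contributions.}
The answers involve two quantities,
\[
\tau=\frac1{\sqrt{n\eps^m}},\qquad \beta=\frac{\tau^2}{\eps^2}=\frac1{n\eps^{m+2}} .
\]
The number $\tau$ is the relative size of the random fluctuations of the degrees. We call it the noise level.

We show that each low eigenvector is the sum of two parts. The first has derivatives of every order bounded independently of $n$ and $\eps$, so it is cheap to approximate. The second is a remainder of size $\tau$. The remainder contains the degree noise, which varies independently over about $\eps^{-m}$ regions of $\M$, and every small network is almost orthogonal to that noise.

This also affects training. The true eigenvectors lower their energy by following the degree noise. A small network cannot do so, and it pays an extra energy that is largest where the data are sparse. The extra energy has order $\tau^2$, while the spectral gap of $\Delta_n$ has order $\eps^2$. Their ratio $\beta$ decides whether SNN finds the right subspace.

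Our results are the following.
\begin{itemize}[nosep,leftmargin=*]
\item In \eqref{eq:LST}, the exponent $m$ can be replaced by any $\gamma>0$ and the floor $\eps^2$ by $\tau\sqrt{\log n}$, for all $\eps$ down to the connectivity scale. In Frobenius norm the floor is $\tau$. See Theorem \ref{thm:main}.
\item Networks of depth $L$ with $NL\log^3n\le\eps^{-m}$ have error at least $c\tau$. For smooth kernels, $C\eps^{-m}\delta^{-\gamma}$ parameters give any accuracy $\delta$. See Theorem \ref{thm:floor}.
\item For non-uniform data and an explicit range of small networks, global minimizers of \eqref{eq:SNN} have error of exact order $\tau+\min\{1,\beta\}$. When $\beta$ has a positive finite limit, we identify the limit of these minimizers. See Theorems \ref{thm:min} and \ref{thm:limit}.
\end{itemize}

\subsection{Related work}\

\smallskip\noindent\textbf{Spectral convergence of graph Laplacians.}
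Variational proofs of spectral convergence appear in \cite{BIK,GS,GGHS}, and we borrow their use of averages over cells. The bound \eqref{eq:LST} rests on the Lipschitz estimates of \cite{CGL}, which account for both the exponent $m$ and the condition on $n\eps^{m+4}$. Finer error estimates are given in \cite{AV,GLV}. We take from \cite{GLV} the idea of measuring the residual of an eigenfunction in a negative Sobolev norm. The population kernel operator is a common intermediate object: see \cite{LM} for the ball walk, \cite{WR} for Gaussian kernels on tori, and \cite{BP} for Gaussian kernels with uniform sampling. These papers do not consider network size. We prove the spectral estimates that we use.

\smallskip\noindent\textbf{Neural network approximation.}
Rates for smooth functions are known on cubes \cite{Yarotsky,SH} and on manifolds \cite{CJLZ}. We quote one such result from \cite{SH}, together with the pseudodimension bound of \cite{BHLM}. The use of VC dimension for lower bounds appears in \cite{Yarotsky} for worst-case functions, and in \cite{Shaham} for spectral clustering of worst-case point sets. Our lower bound concerns a typical sample from a fixed distribution.

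\smallskip\noindent\textbf{Neural eigensolvers.}
The loss \eqref{eq:SNN} comes from \cite{HaoChen}, and related unconstrained losses are studied in \cite{SpecNet2,Ryu}. Generalization bounds for neural approximations of Schr\"odinger ground states are proved in \cite{LuLu}, where the operator is known. We are not aware of an earlier description of the bias in Theorems \ref{thm:min} and \ref{thm:limit}.

\section{Network size and spectral accuracy}

\begin{assumption}\label{as:data}
$\M\subset\R^d$ is a smooth, compact, connected $m$-dimensional submanifold without boundary. The points $x_i$ are independent with law $\mu=\rho\,\mathrm{vol}$, where $\rho$ is smooth and positive. The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\int_{\R^m}\eta(|z|)\,dz=1$. Finally, $n\ge2$, $\eps\le c$ and $n\eps^m\ge C\log n$.
\end{assumption}

This assumption is in force throughout. It allows every kernel covered by \cite{CGL}, including the indicator kernel. We fix $r\in\mathbb N$, an exponent $\gamma>0$ and a confidence parameter $\alpha\in(0,1)$. Positive constants $c,C$, including those in the assumption, may depend on $\M,\rho,\eta,a,r,\gamma,\alpha$. They never depend on $n$, $\eps$, $\delta$ or the network class.

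As in \cite{LST}, $\F=\F(r,\kappa,L,p,N)$ is the class of ReLU networks with depth $L$, width $p$, and at most $N$ nonzero parameters, each bounded by $\kappa$. See Appendix \ref{app:relu}.

\subsection{Upper and lower bounds for multilayer ReLU NNs}

\begin{theorem}[Approximation down to the noise level]\label{thm:main}
Let $t\in(0,c]$. With probability at least $1-Cn\exp(-cn\eps^mt^2)$, for every $\delta\in(0,1)$ there is a network $f_\theta\in\F(r,\kappa,L,p,N)$ such that:
\begin{enumerate}[nosep]
\item $\sqrt n\,\|\Y_\theta-\Y^*\|_{\infty,\infty}\le\delta+Ct$.
\item $L\le C\log(2/\delta)$, $\ p,N\le C\delta^{-\gamma}$, and $\kappa\le Cn^{-1/(2L)}$.
\end{enumerate}
Also, with probability at least $1-\alpha$, for every $\delta\in(0,1)$ some network obeying (2) satisfies $\|\Y_\theta-\Y^*\|_\rF\le C(\delta+\tau)$.
\end{theorem}

\begin{remark}
The choice $t=\eps^2$ gives \eqref{eq:LST} with $\delta^{-\gamma}$ parameters. The probability has the same form as before, since $ne^{-cn\eps^{m+4}}\le C\eps^{-m-4}e^{-cn\eps^{m+4}/2}$. The choice $t=C\tau\sqrt{\log n}$ gives failure probability at most $n^{-10}$ in the whole range of Assumption \ref{as:data}. The bound has no bias term in $\eps$, because we compare with the eigenfunctions of the kernel operator at the same bandwidth.
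\end{remark}

We call the class $\F$ \emph{small} if
\[
NL\log^3n\le\eps^{-m}.
\]
There is no restriction on $p$ or $\kappa$. We call $\eta$ \emph{smooth} if $z\mapsto\eta(|z|)$ is $C^\infty$.

\begin{theorem}[The cost of passing the noise level]\label{thm:floor}\
\begin{enumerate}[nosep]
\item If $\F$ is small, then with probability at least $1-\alpha$,
\[
\inf_{f_\theta\in\F}\ \min_{\Or\in\mathbb O_r}\|\Y_\theta-\Y^*\Or\|_\rF\ge c\tau .
\]
\item If $\eta$ is smooth, then with probability at least $1-Cn\exp(-cn\eps^m)$, for every $\delta\in(0,1)$ there is a network with $\sqrt n\|\Y_\theta-\Y^*\|_{\infty,\infty}\le\delta$ and
\[
L\le C\log\tfrac2{\eps\delta},\qquad p,N\le C\eps^{-m}\delta^{-\gamma},\qquad\kappa\le Cn^{-1/(2L)}.
\]
\end{enumerate}
\end{theorem}

For example, let $\eta$ be smooth, let $\eps$ be a power of $n$, and consider networks of depth $O(\log n)$. Frobenius error $C\tau$ costs an arbitrarily small power of $n$ parameters. Frobenius error $c\tau$ costs $\eps^{-m}$ parameters, up to an arbitrarily small power of $n$. Both theorems are proved in Appendix \ref{app:approx}, using Appendices \ref{app:eig} and \ref{app:noise}.

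\subsection{The error of global minimizers of SNN's objective}

Let $0=\sigma_1^\M<\sigma_2^\M\le\cdots$ be the eigenvalues on $L^2(\mu)$ of
\[
\Delta_\rho f=-\rho^{-3/2}\operatorname{div}\big(\rho^2\nabla(f/\sqrt\rho)\big).
\]
For $\varsigma,\delta\in(0,1]$ we call $\F$ \emph{$(\varsigma,\delta)$-rich} if
\[
L\ge C_0\log\tfrac2{\varsigma\delta},\quad p\ge C_0\varsigma^{-m}\delta^{-\gamma},\quad N\ge C_0(\varsigma^{-m}\delta^{-\gamma}+L),\quad C_0n^{-1/(2L)}\le\kappa<\infty,
\]
where $C_0$ is a sufficiently large constant. If $\eps$ and $\delta$ are powers of $n$, $\gamma$ is small enough and $n$ is large, there are classes that are both small and $(1,\delta)$-rich. For any global minimizer $f_{\theta^*}$ of \eqref{eq:SNN} over $\F$, put
\[
\err=\min_{\Or\in\mathbb O_r}\|\Y_{\theta^*}-\Y^*\Or\|_\rF,\qquad \omega=\Big(\frac{NL\log^2n}{n\eps^2}\Big)^{1/2}.
\]
Small classes satisfy $\omega^2\le\beta/\log n$.

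\begin{theorem}[Error of global minimizers]\label{thm:min}
Suppose that $\sigma_r^\M<\sigma_{r+1}^\M$, that $\delta\in(0,c]$, and that $\F$ is $(1,\eps^2\delta^2)$-rich. With probability at least $1-\alpha$:
\begin{enumerate}[nosep]
\item $\err\le C(\sqrt\beta+\delta)$.
\item If $\F$ is small, then $\err\le C(\tau+\beta+\omega+\delta)$.
\item If $\F$ is small, $\rho$ is not constant, and $\omega+\delta\le c(\tau+\beta)$, then
\[
c\big(\tau+\min\{1,\beta\}\big)\le\err\le C\big(\tau+\min\{1,\beta\}\big).
\]
\item If $\eta$ is smooth and $\F$ is $(\eps,\eps^2\delta^2)$-rich, then $\err\le C\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\rho$ be non-constant, let $\eps,\delta\to0$, and let the classes be small. By (1) and (3), $\err\to0$ in probability if and only if $n\eps^{m+2}\to\infty$. Indeed, the condition on $\omega+\delta$ is automatic when $\beta$ is bounded below. Yet the class always contains a network with error $O(\tau+\delta)$, so the failure is caused by the objective. For smooth kernels, (4) shows that slightly more than $\eps^{-m}$ parameters remove it.
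\end{remark}

\begin{remark}
The theorem in \cite[Section 2.2]{LST} states the bound $\err\le C\eps^2$ for networks of width $\eps^{-2m}$. For $m\ge3$, $\gamma<1/6$ and $n\eps^{m+4}\ge1$, we obtain this error with $C\eps^{-6\gamma}$ parameters, at confidence $1-\alpha$. Take $\delta=\eps^2$, and use (1) if $n\ge\eps^{-m-6}$ and (2) otherwise.

We do not use that theorem. In the arXiv version of its proof, the expansion of $\|(\mathbf E^1+\mathbf E^2)(\mathbf E^1+\mathbf E^2)^\top\|_\rF^2$ counts the off-diagonal blocks twice, which removes the spectral gap from the stability estimate. Lemma \ref{lem:coercive} below keeps track of the gap.
\end{remark}

The last theorem identifies the bias. Define the positive constants
\[
s_\eta=\frac12\int_{\R^m}z_1^2\,\eta(|z|)\,dz,\qquad
c_\eta=\frac18\int_{\R^m}\int_{\R^m}\eta(|z|)\big(\eta(|w|)-\eta(|w-z|)\big)^2dw\,dz .
\]

\begin{theorem}[An effective potential]\label{thm:limit}
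Let $n\to\infty$ with $\beta\to\beta_0\in(0,\infty)$. Let the classes $\F$ be small and $(1,\eps^3)$-rich, where $C_0$ may depend on $\beta_0$. Let $\vartheta_1\le\vartheta_2\le\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and $L^2(\mu)$-orthonormal eigenfunctions of
\[
\mathcal H=s_\eta\Delta_\rho+\frac{c_\eta\beta_0}{\rho}.
\]
If $\vartheta_r<\vartheta_{r+1}$, then, in probability,
\[
\min_{\Or\in\mathbb O_r}\frac1n\sum_{i=1}^n\Big|\sqrt{\tfrac n{1+a}}\,f_{\theta^*}(x_i)-\big(e_1(x_i),\dots,e_r(x_i)\big)\Or\Big|^2\longrightarrow0 .
\]
\end{theorem}

Theorems \ref{thm:min} and \ref{thm:limit} are proved in Appendices \ref{app:min} and \ref{app:limit}.

\section{Conclusions}

The size of a network that represents low eigenvectors of $\Delta_n$ is governed by the degree noise. Above the noise level, the intrinsic dimension does not enter the exponent. Below it, about $\eps^{-m}$ parameters are needed at logarithmic depth. The same noise biases the global minimizers of SNN's objective over small networks, and the bias is of order one when $n\eps^{m+2}$ is bounded and the density is not constant.

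Several questions remain. Our upper bound below the noise level assumes a smooth kernel, and the cost for the indicator kernel may be larger. We do not know whether the term $\omega$ in Theorem \ref{thm:min}(2) is necessary, and for $m\le2$ it exceeds $\tau$. Theorem \ref{thm:limit} suggests that small networks concentrate near the maxima of $\rho$ when $\beta\to\infty$, but we have not proved this. We also make no claim about training dynamics.

\begin{thebibliography}{99}
\bibitem{AV} S. Armstrong and R. Venkatraman, \emph{Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds}, arXiv preprint, 2023.
\bibitem{BP} E. Bae and W. Polonik, \emph{First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds}, arXiv:2611.13623.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res. 20 (2019).
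\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014).
\bibitem{CGL} J. Calder, N. Garc\'ia Trillos and M. Lewicka, \emph{Lipschitz regularity of graph Laplacians on random data clouds}, SIAM J. Math. Anal. 54 (2022).
\bibitem{CJLZ} M. Chen, H. Jiang, W. Liao and T. Zhao, \emph{Nonparametric regression on low-dimensional manifolds using deep ReLU networks}, Inf. Inference 11 (2022).
\bibitem{SpecNet2} Z. Chen, Y. Li and X. Cheng, \emph{SpecNet2: orthogonalization-free spectral embedding by neural networks}, MSML 2022.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v cev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator}, Found. Comput. Math. 20 (2020).
\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman, \emph{Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds}, arXiv:2506.00171.
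\bibitem{GS} N. Garc\'ia Trillos and D. Slep\v cev, \emph{A variational approach to the consistency of spectral clustering}, Appl. Comput. Harmon. Anal. 45 (2018).
\bibitem{HaoChen} J. HaoChen, C. Wei, A. Gaidon and T. Ma, \emph{Provable guarantees for self-supervised deep learning with spectral contrastive loss}, NeurIPS 2021.
\bibitem{LM} G. Lebeau and L. Michel, \emph{Semi-classical analysis of a random walk on a manifold}, Ann. Probab. 38 (2010).
\bibitem{LST} C. Li, R. Sonthalia and N. Garc\'ia Trillos, \emph{Spectral neural networks: approximation theory and optimization landscape}, arXiv:2310.00729.
\bibitem{LuLu} J. Lu and Y. Lu, \emph{A priori generalization error analysis of two-layer neural networks for solving high dimensional Schr\"odinger eigenvalue problems}, arXiv:2105.01228.
\bibitem{LuoGT} Y. Luo and N. Garc\'ia Trillos, \emph{Nonconvex matrix factorization is geodesically convex}, arXiv preprint, 2022.
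\bibitem{Ryu} J. Ryu, S. Zhou and G. Wornell, \emph{Revisiting orbital minimization method for neural operator decomposition}, arXiv:2510.21952.
\bibitem{SH} J. Schmidt-Hieber, \emph{Nonparametric regression using deep neural networks with ReLU activation function}, Ann. Statist. 48 (2020).
\bibitem{Shaham} U. Shaham, K. Stanton, H. Li, B. Nadler, R. Basri and Y. Kluger, \emph{SpectralNet: spectral clustering using deep neural networks}, ICLR 2018.
\bibitem{Stampacchia} G. Stampacchia, \emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier 15 (1965).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WR} C. Wormell and S. Reich, \emph{Spectral convergence of diffusion maps: improved error bounds and an alternative normalization}, SIAM J. Numer. Anal. 59 (2021).
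\bibitem{Yarotsky} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017).
\end{thebibliography}

\appendix

\section{Approximation and covering with ReLU networks}\label{app:relu}

The class $\F(r,\kappa,L,p,N)$ consists of the maps
\[
x\mapsto \mathbf W_L\operatorname{ReLU}\big(\cdots\operatorname{ReLU}(\mathbf W_1x+\mathbf b_1)\cdots\big)+\mathbf b_L\in\R^r
\]
whose hidden layers have width $p$ and whose arrays $\mathbf W_l,\mathbf b_l$ have at most $N$ nonzero entries in total, all in $[-\kappa,\kappa]$. We quote two results.

\begin{theorem}[{\cite[Theorem 5]{SH}}]\label{thm:SH}
Let $\|F\|_{C^j([0,1]^{m'})}\le K$ with $j\ge1$, and let $\delta\in(0,1)$. Some ReLU network approximates $F$ uniformly within $\delta$, has depth at most $C\log(2/\delta)$, and has at most $C\delta^{-m'/j}\log(2/\delta)$ nonzero parameters, all in $[-1,1]$. Here $C=C(m',j,K)$.
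\end{theorem}

\begin{theorem}[\cite{BHLM}]\label{thm:BHLM}
The real-valued functions computed by a fixed ReLU architecture with $N$ parameters and $L$ layers have pseudodimension at most $CNL\log(2N)$.
\end{theorem}

\begin{lemma}\label{lem:rich}
There is $j_0=j_0(m,\gamma)$ with the following property. Let $F:\M\to\R^r$ satisfy $\|F\|_{C^j}\le K\varsigma^{-j}$ for $0\le j\le j_0$. If $C_0$ is large enough in terms of $K$, every $(\varsigma,\delta)$-rich class contains an $f_\theta$ with $|\sqrt nf_\theta-F|\le\delta$ on $\M$.
\end{lemma}

\begin{proof}
We treat each coordinate of $F$ separately. Put $m'=2m+1$ and take $j_0>m'/\gamma$. By Whitney's theorem some linear map $\pi:\R^d\to\R^{m'}$ embeds $\M$. Extend $F\circ\pi^{-1}$ to a function $\tilde F$ on $\R^{m'}$, using the nearest-point projection and a fixed cutoff. The derivative bounds persist up to constants.

Choose a smooth $\chi$ supported in $(0,1)^{m'}$ whose translates by $\frac12\mathbb Z^{m'}$ sum to one. Then
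\[
F(x)=\sum_{v\in\frac12\mathbb Z^{m'}}F_v(\pi x/\varsigma-v),\qquad F_v(z)=\chi(z)\tilde F(\varsigma(z+v)).
\]
Only $O(\varsigma^{-m})$ indices contribute on $\M$, and $\|F_v\|_{C^{j_0}}\le C$.

Approximate each $F_v$ within $\delta'=c\delta$ by Theorem \ref{thm:SH}. Clip the input of this network to $[0,1]^{m'}$, and apply $u\mapsto(u-\delta')_+-(-u-\delta')_+$ to its output. The result is within $2\delta'$ of $F_v$. It vanishes outside the cube, because $F_v$ vanishes on the boundary. The cubes have bounded overlap, so the sum is within $\delta$ of $F$.

The vector $\pi x/\varsigma$ and the number $1/\varsigma$ are computed once, by $O(\log(2/\varsigma))$ doubling layers. Since $\varsigma v$ is bounded, all inputs $\pi x/\varsigma-v$ are then available with bounded weights. The network has depth $O(\log\frac2{\varsigma\delta})$ and $O(\varsigma^{-m}\delta^{-\gamma})$ bounded parameters. Pad it to depth $L$ with identity layers, at the cost of $O(L)$ parameters. Finally, multiply $\mathbf W_l$ by $n^{-1/(2L)}$ and $\mathbf b_l$ by $n^{-l/(2L)}$, which divides the output by $\sqrt n$.
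\end{proof}

Given a fixed number of deterministic functions $F_j$ on $\M$, bounded uniformly in $\eps$, define
\[
\G=\Big\{v\cdot f_\theta+\sum_jc_jF_j:\ f_\theta\in\F,\ v\in\R^r,\ |c_j|\le n\Big\},\qquad V=NL\log^2n .
\]

\begin{lemma}\label{lem:net}
Let $N,L\le n$, and let $Z\subset\M$ have at most $n$ points. For large $n$, the functions in $\G$ that are bounded by $n$ on $Z$ have an $n^{-10}$-net in $\ell^\infty(Z)$ with at most $e^{CV}$ elements. The functions $F_j$ affect only how large $n$ must be.
\end{lemma}

\begin{proof}
The function $v\cdot f_\theta$ is a scalar network with at most $N$ nonzero parameters, and it is bounded by $n^2$ on $Z$. Delete the units that have no nonzero incoming parameter. This leaves at most $n^{CN}$ architectures. For each one, apply Theorem \ref{thm:BHLM} and Sauer's lemma to the pairs formed by a point of $Z$ and a threshold in $n^{-11}\mathbb Z\cap[-n^2,n^2]$. There are at most $e^{CV}$ sign patterns, and each determines $v\cdot f_\theta$ on $Z$ within $n^{-11}$. Discretizing a coefficient $c_j$ contributes a factor $n^C$.
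\end{proof}

\section{Auxiliary results on eigenvectors}\label{app:eig}

\subsection{Notation and cell averages}

Let $\mu_n$ be the empirical measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $L^q(\mu_n)$. Put
\begin{gather*}
k(x,y)=\eps^{-m}\eta(|x-y|/\eps),\qquad \rho_\eps=\int k(\cdot,y)\,d\mu(y),\qquad \hat\rho=\int k(\cdot,y)\,d\mu_n(y),\\
\xi=\hat\rho-\rho_\eps,\qquad \zeta=\sqrt{\rho_\eps/\hat\rho}-1 .
\end{gather*}
For a measure $\nu$ define
\begin{align*}
T_\nu f(x)&=\eps^{-2}\int k(x,y)(f(x)-f(y))\,d\nu(y),\\
\En_\nu(f,g)&=\int g\,T_\nu f\,d\nu=\frac1{2\eps^2}\iint k(x,y)(f(x)-f(y))(g(x)-g(y))\,d\nu\,d\nu .
\end{align*}
Write $\En_\nu(f)=\En_\nu(f,f)$ and $\|f\|_{\En_\nu}^2=\|f\|^2_{L^2(\nu)}+\En_\nu(f)$. A subscript $n$ stands for $\mu_n$.

Let $\La=\eps^{-2}\Delta_n$ and $\|f\|_\La^2=\|f\|_2^2+\langle f,\La f\rangle$. We have $0\le\La\le2\eps^{-2}$ and
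\begin{equation}\label{eq:conj}
\La(\sqrt{\hat\rho}\,g)=\hat\rho^{-1/2}T_ng,\qquad \langle\sqrt{\hat\rho}f,\La(\sqrt{\hat\rho}\,g)\rangle=\En_n(f,g).
\end{equation}
Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $\La$, with orthonormal eigenvectors $u_s=\sqrt{\hat\rho}\,g_s$. Then $T_ng_s=\hat\lambda_s\hat\rho g_s$. With $b=1+a$, the columns of $\sqrt n\,\Y^*$ are
\[
y_s^*=(b-\eps^2\hat\lambda_s)^{1/2}u_s .
\]

Choose $r_0>0$ with $\eta(r_0)>0$, and put $\eps'=r_0\eps/10$. Let $\{Q\}$ be the Voronoi cells of a maximal $\eps'$-separated set $\{z_Q\}$ for the geodesic distance. Let $\chi_Q$ be a smooth partition of unity with $\chi_Q$ supported in $B(z_Q,2\eps')$, $\chi_Q\ge c$ on $Q$, and $|\nabla\chi_Q|\le C/\eps$. By Chernoff's bound, the event
\[
\Omega_0=\{\tfrac12\mu(Q)\le\mu_n(Q)\le2\mu(Q)\text{ for all }Q\}
\]
has probability at least $1-Cn e^{-cn\eps^m}$. On $\Omega_0$ the graph is connected, $c\le\hat\rho\le C$ on $\M$, and $\eps^2T_n$ is bounded on every $L^q(\mu_n)$. Also $|\zeta|\le C|\xi|$ and $\zeta=-\xi/(2\rho_\eps)+O(\xi^2)$.

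Let $\nu=\mu$, or let $\nu=\mu_n$ on $\Omega_0$. Write $g_Q$ for the $\nu$-average of $g$ over $Q$, and set
\[
\bar g=\sum_Qg_Q1_Q,\qquad Sg=\sum_Qg_Q\chi_Q,\qquad Dg(x)=\frac1\eps\int k(x,y)|g(x)-g(y)|\,d\nu(y).
\]
Cauchy--Schwarz gives $\|Dg\|^2_{L^2(\nu)}\le C\En_\nu(g)$. If $z_Q$ and $z_{Q'}$ are within $3\eps'$, then $k\ge c\eps^{-m}$ on $Q\times Q'$. In that case $|g-g_{Q'}|\le C\eps Dg$ on $Q$, and $|g_Q-g_{Q'}|\le C\eps(Dg)_Q$. Since $\sum_Q\nabla\chi_Q=0$, it follows for $q=1,2$ that
\begin{equation}\label{eq:S}
|g-\bar g|+|g-Sg|\le C\eps Dg,\qquad \|Sg\|_{W^{1,q}(\M)}\le C\big(\|g\|_{L^q(\nu)}+\|Dg\|_{L^q(\nu)}\big).
\end{equation}
If $k$ does not vanish on $Q\times Q'$, chaining along a geodesic gives
\begin{equation}\label{eq:chain}
|g_Q-g_{Q'}|\le C\eps\sum_{Q''\text{ within }3\eps\text{ of }Q}(Dg)_{Q''}.
\end{equation}
In particular $\En_\mu(\bar g)\le C\En_\nu(g)$.

For a deterministic $F(x,y)$ with $|F|\le Ck$, let $F^\sharp(x)=\int F(x,y)\,d(\mu_n-\mu)(y)$. Given $x_i$, the variable $F^\sharp(x_i)$ equals $O(\tau^2)$ plus a sum of independent centered terms, each $O(\tau^2)$, with total variance $O(\tau^2)$. Bernstein's inequality and expansion of the fourth moment give, for $t\le1$,
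\begin{equation}\label{eq:bern}
\mathbb P\big(|F^\sharp(x_i)|>t\mid x_i\big)\le Ce^{-cn\eps^mt^2},\qquad \E\big[F^\sharp(x_i)^4\mid x_i\big]\le C\tau^4 .
\end{equation}
This applies in particular to $\xi=k^\sharp$.

\subsection{Uniform smoothness of nonlocal eigenfunctions}

The operator $\rho_\eps^{-1}T_\mu$ is self-adjoint on $L^2(\rho_\eps\mu)$ and differs from $\eps^{-2}I$ by a compact operator. Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues below $\eps^{-2}$, with orthonormal eigenfunctions $\phi_j$. They are deterministic and depend on $\eps$.

\begin{lemma}\label{lem:smooth}
As $\eps\to0$, $\rho_\eps\to\rho$ uniformly and $\lambda_j\to s_\eta\sigma_j^\M$ for each $j$. For all $j$ and $l$, the norms $\|\rho_\eps\|_{C^l}$ and $\|\phi_j\|_{C^l}$ are bounded for small $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} By Taylor's formula, $|\exp_xv-x|^2=v\cdot H(x,v)v$, with $H$ smooth, symmetric, and $H(x,0)=I$. As in the Morse lemma, the substitution $z=H(x,v)^{1/2}v$ gives coordinates $y=\Phi_x(z)$, smooth in $(x,z)$, with $|\Phi_x(z)-x|=|z|$ and $d\Phi_x(0)=I$. Hence
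\begin{equation}\label{eq:morse}
\int k(x,y)F(x,y)\,d\mu(y)=\int_{T_x\M}\eps^{-m}\eta(|z|/\eps)F(x,\Phi_x(z))\,\mathsf j(x,z)\,dz,
\end{equation}
where $\mathsf j$ is smooth and positive, and $\mathsf j(x,0)=\rho(x)$. Linear terms in $z$ integrate to zero. So $\rho_\eps=\rho+O(\eps^2)$, and the integral is $O(\eps^2\|F\|_{C^2})$ when $F$ vanishes on the diagonal.

Fix finitely many smooth vector fields $X_i$ that span every tangent space. Differentiate \eqref{eq:morse} along $X_i$ while transporting $z$ in parallel. This preserves $|z|$, so $\eta$ is not differentiated. The point $y$ moves with a velocity that is smooth in $(x,y)$ and equals $X_i(x)$ when $y=x$. Therefore
\begin{equation}\label{eq:diff}
X_i\int kF\,d\mu(y)=\int k\Big(X_i^xF+X_i^yF+\sum_jc_{ij}X_j^yF+c_iF\Big)d\mu(y).
\end{equation}
The coefficients are smooth near the diagonal and independent of $\eps$, and $c_{ij}(x,x)=0$. Iterating \eqref{eq:diff} from $F=1$ bounds $\rho_\eps$ in $C^l$.

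\emph{Step 2: qualitative facts.} By \eqref{eq:morse},
\begin{equation}\label{eq:dirichlet}
\En_\mu(f)=s_\eta\int|\nabla f|^2\rho^2\,d\mathrm{vol}+O(\eps\|f\|_{C^2}^2).
\end{equation}
The $\sigma_j^\M$ are the min--max values of $\int|\nabla f|^2\rho^2\big/\int f^2\rho^2$. Thus $\lambda_j$ exists for small $\eps$, and $\limsup\lambda_j\le s_\eta\sigma_j^\M$.

Write $(\lambda,\phi)=(\lambda_j,\phi_j)$, so that $(1-\eps^2\lambda)\rho_\eps\phi=\int k\phi\,d\mu(y)$. This shows that $\phi$ is bounded. Since $\eta$ is a mixture of indicators of intervals $[0,s]$, a bound on the volume of shells gives $\int|k(x,y)-k(x',y)|\,d\mu(y)\le C|x-x'|/\eps$. So integration against $k$ times a smooth function maps $L^\infty$ to $W^{1,\infty}$. By \eqref{eq:diff} and mollification, it maps $W^{l,\infty}$ to $W^{l+1,\infty}$. Hence $\phi$ is smooth.

\emph{Step 3: commutators.} Consider operators of the forms
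\[
Af=\eps^{-2}\!\int k\,\mathsf a(x,y)(f(x)-f(y))\,d\mu(y),\qquad Bf=\eps^{-2}\!\int k\,\mathsf b(x,y)f(y)\,d\mu(y),
\]
where $\mathsf a,\mathsf b$ are smooth and independent of $\eps$, and $\mathsf b(x,x)=0$. They satisfy
\begin{equation}\label{eq:AB}
\Big|\int gAf\,d\mu\Big|\le C\|f\|_{\En_\mu}\|g\|_{\En_\mu},\qquad \Big|\int gBf\,d\mu\Big|\le C\|f\|_{L^2(\mu)}\|g\|_{\En_\mu}.
\end{equation}
For the first bound, symmetrize in $(x,y)$ and use $\mathsf a(x,y)-\mathsf a(y,x)=O(\eps)$. For the second, write $g(x)=(g(x)-g(y))+g(y)$, and use $\mathsf b=O(\eps)$ and $\int k\mathsf b\,d\mu(x)=O(\eps^2)$.

The vector field in \eqref{eq:diff} is tangent to the diagonal, so it preserves the condition $\mathsf b(x,x)=0$. Thus
\[
X_iA=AX_i+A'+\sum_jB_jX_j,\qquad X_iB=B'+\sum_jB_j'X_j,
\]
with new operators of the indicated forms. Since $T_\mu$ has the form $A$, induction gives, for every word $X^{\mathbf i}$ of length $l$,
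\begin{equation}\label{eq:comm}
X^{\mathbf i}T_\mu=T_\mu X^{\mathbf i}+\sum_{|\mathbf j|<l}A_{\mathbf j}X^{\mathbf j}+\sum_{|\mathbf j|\le l}B_{\mathbf j}X^{\mathbf j}.
\end{equation}

\emph{Step 4: induction.} Let $U_l=\sum_{|\mathbf i|\le l}\|X^{\mathbf i}\phi\|_{\En_\mu}$ and $W_l=\sum_{|\mathbf i|\le l}\|X^{\mathbf i}\phi\|_{L^2(\mu)}$. We have $U_0\le C$. Apply \eqref{eq:comm} to $T_\mu\phi=\lambda\rho_\eps\phi$, test with $X^{\mathbf i}\phi$, and use \eqref{eq:AB}. This gives $U_l\le C(W_l+U_{l-1})$.

For $g=X_if$, integration by parts and \eqref{eq:S} give
\[
\int g^2d\mu=\int g(g-Sg)\,d\mu+\int fX_i^*Sg\,d\mu\le C\eps\|g\|_{\En_\mu}^2+C\|f\|_{L^2(\mu)}\|g\|_{\En_\mu}.
\]
Hence $W_l^2\le C\eps U_l^2+CU_{l-1}U_l$. The two estimates imply $U_l\le CU_{l-1}$ when $\eps$ is small in terms of $l$. Sobolev embedding now gives the $C^l$ bounds.

Finally, along subsequences $\phi_1,\dots,\phi_j$ converge in $C^2$ to functions that are orthonormal in $L^2(\rho^2\mathrm{vol})$. By \eqref{eq:dirichlet} and min--max, $\liminf\lambda_j\ge s_\eta\sigma_j^\M$.
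\end{proof}

\subsection{A maximum estimate on the graph}

We adapt Stampacchia's truncation argument \cite{Stampacchia}.

\begin{lemma}\label{lem:max}
On $\Omega_0$, suppose that $w:\X\to\R$ and $t\ge0$ satisfy
\[
|\En_n(w,g)|\le C_1\|w\|_\infty\|g\|_1+t\big(\|g\|_1+\|Dg\|_1\big)\quad\text{for all }g .
\]
Then $\|w\|_\infty\le C(t+\|w\|_2)$ for $\eps\le c$, where $c$ and $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
Assume $w\ne0$. Let $\epsilon_0$ be a small constant, take $\eps\le\epsilon_0$, and set $t'=t+\epsilon_0\|w\|_\infty$. For $s\ge s_0=\epsilon_0^{-m/2}\|w\|_2$, put
\[
g=(w-s)_+,\qquad v(s)=\mu_n(w>s),\qquad I(s)=\|g\|_1 .
\]
Chebyshev's inequality gives $v^{1/m}\le\epsilon_0$. We have $\bar g\le CSg$. H\"older's inequality, \eqref{eq:S} and the embedding $W^{1,1}(\M)\subset L^{m/(m-1)}(\M)$ then yield
\[
I\le\|g-\bar g\|_1+\int_{\{w>s\}}\bar g\,d\mu_n\le C\eps\|Dg\|_1+Cv^{1/m}(I+\|Dg\|_1).
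\]
So $I\le C(\eps+v^{1/m})\|Dg\|_1$. Only pairs that meet $\{w>s\}$ contribute to $\|Dg\|_1$, and therefore
\[
\|Dg\|_1^2\le Cv\,\En_n(g)\le Cv\,\En_n(w,g)\le Cv\,t'\|Dg\|_1 .
\]
It follows that $I\le Ct'v(\eps+v^{1/m})$, with $C$ independent of $\epsilon_0$.

Now $I'=-v$ almost everywhere, and $I(s_0)\le Ct'$. As long as $v>\eps^m$, we get $(I^{1/(m+1)})'\le-c\,t'^{-m/(m+1)}$. Hence $v(s_1)\le\eps^m$ for some $s_1\in[s_0,s_0+Ct']$, and then $I(s_1)\le Ct'\eps^{m+1}$.

Testing the hypothesis with the indicator of one point gives $\eps^2|T_nw|\le Ct'$. Therefore
\[
w(x)\le\hat\rho(x)^{-1}\!\int k(x,y)w(y)\,d\mu_n(y)+Ct'\le s_1+C\eps^{-m}I(s_1)+Ct'\le s_0+Ct'.
\]
The same bound holds for $-w$. Choose $\epsilon_0$ with $C\epsilon_0\le1/2$ and absorb $\|w\|_\infty$.
\end{proof}

\subsection{Comparison of graph and nonlocal eigenvectors}

\begin{proposition}\label{prop:compare}
Fix $K$ with $\sigma_K^\M<\sigma_{K+1}^\M$. There is a random function $\Xi\ge|\xi|$ on $\X$ with the following properties, where the constants may depend on $K$.
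\begin{enumerate}[nosep]
\item $\E[1_{\Omega_0}\|\Xi\|_2^2]\le C\tau^2$. For $t\le1$, the event $\Omega_0\cap\{\|\Xi\|_\infty\le t\}$ has probability at least $1-Cne^{-cn\eps^mt^2}$.
\item On $\Omega_0\cap\{\|\Xi\|_2\le c\}$ we have $\hat\lambda_K\le C$ and $\hat\lambda_{K+1}\ge\max\{\hat\lambda_K,s_\eta\sigma_K^\M\}+c$. Moreover, for each $s\le K$ some linear combination $\varphi_s$ of $\phi_1,\dots,\phi_K$, with bounded coefficients, satisfies
\[
\|g_s-\varphi_s\|_{\En_n}\le C\|\Xi\|_2,\qquad \|g_s-\varphi_s\|_\infty\le C\|\Xi\|_\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J>K$ be a constant, to be fixed in Step 3. For $j\le J$ put $R_j=T_n\phi_j-\lambda_j\hat\rho\phi_j$.

\emph{Step 1: the residual.} Since $T_\mu\phi_j=\lambda_j\rho_\eps\phi_j$ and $\phi_j$ is Lipschitz, $\eps R_j$ has the form $F^\sharp$. Define
\begin{align*}
U^j_{QQ'}&=\iint_{Q\times Q'}k\,\frac{\phi_j(x)-\phi_j(y)}\eps\,d(\mu_n^{\otimes2}-\mu^{\otimes2}),\\
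W^j_{QQ'}&=\iint_{Q\times Q'}k\,\phi_j(x)\,d(\mu_n^{\otimes2}-\mu^{\otimes2}).
\end{align*}
Subtracting the equation for $\phi_j$ tested with $\bar g$, we obtain
\[
\langle R_j,g\rangle=\langle R_j,g-\bar g\rangle+\sum_{Q,Q'}\Big(\frac{g_Q-g_{Q'}}{2\eps}U^j_{QQ'}-\lambda_jg_QW^j_{QQ'}\Big).
\]
Set
\[
\Xi(x)=|\xi(x)|+\sum_{j\le J}\Big(\eps|R_j(x)|+\eps^{-m}\sum_{Q,Q'}\big(|U^j_{QQ'}|+|W^j_{QQ'}|\big)\Big),
\]
where the inner sum runs over the boundedly many pairs of cells within $10\eps$ of $x$. On $\Omega_0$, \eqref{eq:S} and \eqref{eq:chain} give
\begin{equation}\label{eq:res}
|\langle R_j,g\rangle|\le C\int\Xi\,(|g|+Dg)\,d\mu_n .
\end{equation}

Each $U^j_{QQ'}$ and $W^j_{QQ'}$ has the form
\[
\int_QF^\sharp\,d\mu_n+\int_Q\Big(\int F(x,y)\,d\mu(y)\Big)d(\mu_n-\mu)(x),\qquad|F|\le Ck .
\]
The first term is controlled by \eqref{eq:bern} and $\mu_n(Q)\le C\eps^m$. On $\Omega_0$ its second moment is at most $C\eps^m\E\int_Q(F^\sharp)^2d\mu_n\le C\eps^{2m}\tau^2$. The second term has variance at most $C\eps^m/n=C\eps^{2m}\tau^2$. By Bernstein's inequality it exceeds $\eps^mt$ with probability at most $2e^{-cn\eps^mt^2}$. These moment bounds and a union bound over $O(n)$ events prove (1).

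\emph{Step 2: spectral projections.} In Steps 2 and 3, orthogonality and $\|\cdot\|$ refer to $(f,g)=\langle\hat\rho f,g\rangle$, for which the $g_i$ are orthonormal. By \eqref{eq:res}, $|\langle R_j,g\rangle|\le C\|\Xi\|_2\|g\|_{\En_n}$. Since $\langle R_j,g_i\rangle=(\hat\lambda_i-\lambda_j)(\phi_j,g_i)$, duality gives
\[
\sum_i\frac{(\hat\lambda_i-\lambda_j)^2}{1+\hat\lambda_i}(\phi_j,g_i)^2\le C\|\Xi\|_2^2 .
\]
Fix $\lambda_*\in(s_\eta\sigma_K^\M,s_\eta\sigma_{K+1}^\M)$, and let $\hat P$ project onto the span of the $g_i$ with $\hat\lambda_i\le\lambda_*$. Then
\begin{equation}\label{eq:proj}
\|(I-\hat P)\phi_j\|_{\En_n}\le C\|\Xi\|_2\quad(j\le K),\qquad\|\hat P\phi_j\|\le C\|\Xi\|_2\quad(K<j\le J).
\end{equation}

\emph{Step 3: $\hat P$ has rank $K$.} On $\Omega_0$, a function with oscillation $O(\eps)$ on each cell has comparable norms in $L^2(\mu)$ and $L^2(\mu_n)$, up to an additive $O(\eps)$. By \eqref{eq:proj}, $\hat P$ is therefore injective on $\operatorname{span}(\phi_1,\dots,\phi_K)$, with bounded inverse.

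If the rank exceeded $K$, the range would contain a unit vector $g$ orthogonal to $\phi_1,\dots,\phi_K$. Let $\psi$ be the $L^2(\rho_\eps\mu)$-projection of $\bar g$ onto $\operatorname{span}(\phi_1,\dots,\phi_J)$. Since $\En_\mu(\bar g)\le C\En_n(g)\le C\lambda_*$,
\[
\|g-\psi\|\le\|g-\bar g\|+\|\bar g-\psi\|\le C\lambda_{J+1}^{-1/2}+C_J\eps,
\]
where $C$ does not depend on $J$. Fix $J$ so that the right side is at most $1/2$ for small $\eps$. Then $(g,\psi)\ge1/2$. But \eqref{eq:proj} gives $|(g,\psi)|\le C_J\|\Xi\|_2$, a contradiction when $\|\Xi\|_2\le c$.

Applying this with two values of $\lambda_*$ proves the eigenvalue claims. Each $g_s$ with $s\le K$ equals $\hat P\varphi_s$ for some $\varphi_s$ as in the statement, and \eqref{eq:proj} gives the energy bound.

\emph{Step 4: the uniform bound.} Lemma \ref{lem:max} with $t=0$ gives $\|g_i\|_\infty\le C$ for $i\le K$. For $j\le K$, the function $w=(I-\hat P)\phi_j$ solves
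\[
T_nw=\lambda_j\hat\rho w+R_j-\hat\rho\sum_{i\le K}\langle R_j,g_i\rangle g_i .
\]
By \eqref{eq:res}, Lemma \ref{lem:max} applies with $t=C\|\Xi\|_\infty$. Together with \eqref{eq:proj}, it gives $\|w\|_\infty\le C\|\Xi\|_\infty$.
\end{proof}

\section{Auxiliary results on the degree noise}\label{app:noise}

From now on, $o$, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to $\eps\to0$, uniformly over the admissible $n$ and $\F$. Assumption \ref{as:data} then forces $n\to\infty$ and $\tau\to0$. By \eqref{eq:bern} and Proposition \ref{prop:compare}, $\|\xi\|_4+\|\Xi\|_2=O_{\mathbb P}(\tau)$. The event
\[
\Omega_1=\Omega_0\cap\{\|\xi\|_\infty\le C\tau\sqrt{\log n}\}
\]
has probability at least $1-n^{-20}$. When proving a statement at confidence $1-\alpha$, we intersect the finitely many relevant events and drop the subscript $\mathbb P$.

The first lemma says that small networks are almost orthogonal to the noise, even if they are chosen after seeing the sample.

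\begin{lemma}\label{lem:decor}
Let $\F$ be small, and let $\psi$ be a bounded deterministic function. With probability $1-o(1)$, every $h\in\G$ with $\|h\|_\infty\le n$ satisfies
\begin{align}
|\langle h,\xi\rangle|&\le C\big(\tau/\sqrt{\log n}+\tau^2\big)\|h\|_2+n^{-5},\label{eq:dec1}\\
|\En_n(h/\sqrt{\hat\rho},\psi\zeta)|&\le C\big(\beta+\eps^{-2}\|\xi\|_4^2\big)\|h\|_2+C\omega\|h\|_\La+n^{-5}.\label{eq:dec2}
\end{align}
The constant $C$ does not depend on the functions $F_j$ that define $\G$.
\end{lemma}

\begin{proof}
We decouple by a random subset, as in \cite[Section 6.1]{Vershynin}. Put $\tilde h=h/\sqrt{\rho_\eps}$ and $\tilde\psi=-\psi/(2\rho_\eps)$. For $I\subset\{1,\dots,n\}$ let
\[
\mu_I=\frac1n\sum_{i\in I}\delta_{x_i},\qquad \xi_I=\frac1n\sum_{l\notin I}\big(k(\cdot,x_l)-\rho_\eps\big).
\]

\emph{Step 1: a fixed subset.} Condition on $(x_i)_{i\in I}$, and suppose that $\sup_z\int k(x,z)\,d\mu_I(x)\le C$, as is the case on $\Omega_0$. Let $w$ be a fixed function on these points with $\|w\|_{L^2(\mu_I)}=1$. Put $u=C'V$ with $C'$ large, and $w'=w1_{\{|w|\le\sqrt{n/u}\}}$.

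The function $F(z)=\int k(x,z)w'(x)\,d\mu_I(x)$ satisfies $|F|\le C\sqrt{n/u}$ and $\int F^2d\mu\le C$. By Bernstein's inequality, outside an event of probability $2e^{-u}$,
\[
\Big|\int w'\xi_I\,d\mu_I\Big|=\Big|\frac1n\sum_{l\notin I}\Big(F(x_l)-\int F\,d\mu\Big)\Big|\le C\sqrt{u/n}.
\]
Also $\int|w-w'|\,d\mu_I\le\sqrt{u/n}$, and $|\xi_I|\le C$ on $\Omega_0$. So the same bound holds for $w$ on $\Omega_0$.

Apply this, after normalization, to $w=h$ and $w=\tilde\psi\,T_{\mu_I}\tilde h$, for all $h$ in the net of Lemma \ref{lem:net} on $\{x_i\}_{i\in I}$. Note that
\[
\|h\|_{L^2(\mu_I)}\le\|h\|_2,\qquad\|T_{\mu_I}\tilde h\|^2_{L^2(\mu_I)}\le C\eps^{-2}\En_{\mu_I}(\tilde h)\le C\eps^{-2}\En_n(\tilde h).
\]
Passing from the net to all $h$ costs $O(n^{-8})$, because $\eps^{-1}\le n$ and $V\le n$. Thus, outside a subset of $\Omega_0$ of probability $n^{-20}$, all $h$ in the statement satisfy
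\begin{equation}\label{eq:fixedI}
\begin{split}
\Big|\int h\xi_I\,d\mu_I\Big|&\le C\sqrt{V/n}\,\|h\|_2+Cn^{-8},\\
|\En_{\mu_I}(\tilde h,\tilde\psi\xi_I)|&\le C\omega\,\En_n(\tilde h)^{1/2}+Cn^{-8}.
\end{split}
\end{equation}

\emph{Step 2: averaging.} By Markov's inequality, with probability $1-o(1)$ the bounds \eqref{eq:fixedI} hold for all but a fraction $n^{-10}$ of the subsets $I$. For the remaining subsets the left sides are at most $Cn^3$. So \eqref{eq:fixedI} holds for the averages over $I$, with $Cn^{-7}$ in place of $Cn^{-8}$.

The quantity $\langle h,\xi\rangle$ is a sum over pairs $(i,l)$, where $l$ indexes the summands of $\xi$. The terms with $i\ne l$ add up to four times the average of $\int h\xi_I\,d\mu_I$. The others contribute at most $C\tau^2\|h\|_2$. Since $V/n\le\tau^2/\log n$, this proves \eqref{eq:dec1}.

Likewise, $\En_n(\tilde h,\tilde\psi\xi)$ is a sum over triples $(i,j,l)$ with $i\ne j$. The terms with $l\notin\{i,j\}$ add up to eight times the average of $\En_{\mu_I}(\tilde h,\tilde\psi\xi_I)$. The others contribute at most $C\eps^{-2}\tau^2\|h\|_2$. Hence
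\begin{equation}\label{eq:linear}
|\En_n(\tilde h,\tilde\psi\xi)|\le C\omega\,\En_n(\tilde h)^{1/2}+C\beta\|h\|_2+n^{-5}.
\end{equation}

\emph{Step 3: nonlinear terms.} We have $h/\sqrt{\hat\rho}=\tilde h+\tilde h\zeta$ and $\psi\zeta=\tilde\psi\xi+O(\xi^2)$. Since $\eps^2T_n$ is bounded on $L^2$ and $L^4$, H\"older's inequality gives
\[
|\En_n(h/\sqrt{\hat\rho},\psi\zeta)-\En_n(\tilde h,\tilde\psi\xi)|\le C\eps^{-2}\|\xi\|_4^2\|h\|_2 .
\]
By \eqref{eq:conj}, on $\Omega_1$,
\[
\En_n(\tilde h)^{1/2}\le\|h\|_\La+\En_n(\tilde h\zeta)^{1/2}\le\|h\|_\La+C\sqrt{\beta\log n}\,\|h\|_2 .
\]
Insert both bounds in \eqref{eq:linear} and use $\omega^2\le\beta/\log n$ to obtain \eqref{eq:dec2}.
\end{proof}

The second lemma computes the size and the energy of the noise.

\begin{lemma}\label{lem:lln}
Suppose that $\log^3n\le\eps^{-m}$. Then $\|\xi\|_2^2\ge c\tau^2$ with probability $1-o(1)$. If $\psi,\psi'$ are deterministic and bounded in $C^2$, then $\|T_n\psi\|_2=O_{\mathbb P}(1+\sqrt\beta)$ and
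\[
\En_n(\psi,\psi'\zeta)=O_{\mathbb P}(\tau+\eps\beta),\qquad
\En_n(\psi\zeta,\psi'\zeta)=\beta\Big(c_\eta\int\psi\psi'\,d\mu+o_{\mathbb P}(1)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:morse}, $|T_\mu\psi|\le C$. The function $\eps(T_n-T_\mu)\psi$ has the form $F^\sharp$, so \eqref{eq:bern} bounds $T_n\psi$. Cauchy--Schwarz then bounds $\En_n(\psi,\psi'\zeta)=\langle T_n\psi,\psi'\zeta\rangle$.

On the support of $k$,
\[
(\psi\zeta)(x)-(\psi\zeta)(y)=-\frac{\psi(x)}{2\rho_\eps(x)}(\xi(x)-\xi(y))+O\big(\eps|\xi(y)|+\xi(x)^2+\xi(y)^2\big).
\]
Since $\|\xi\|_4=O_{\mathbb P}(\tau)$, we get $\En_n(\psi\zeta,\psi'\zeta)=\Gamma/(8\eps^2)+O_{\mathbb P}(\beta(\eps+\tau))$, where
\[
\Gamma=\iint k(x,y)\frac{\psi\psi'}{\rho_\eps^2}(x)\,(\xi(x)-\xi(y))^2\,d\mu_n\,d\mu_n .
\]

We compute its mean. Given $x_i=x$ and $x_j=y=\Phi_x(\eps z)$ with $i\ne j$ and $|z|\le1$, the conditional mean of $(\xi(x)-\xi(y))^2$ is
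\begin{multline*}
\frac1n\int(k(x,\cdot)-k(y,\cdot))^2d\mu+O(\tau^4+n^{-1})\\
=\tau^2\Big(\rho(x)\int\big(\eta(|w|)-\eta(|w-z|)\big)^2dw+o(1)\Big).
\end{multline*}
The error is uniform, since $|\Phi_x(\eps z)-\Phi_x(\eps w)|=\eps|z-w|(1+O(\eps))$ for bounded $z,w$, and $\eta$ is monotone. Integration over $y$ against $k\,d\mu$ produces a second factor $\rho(x)$. Therefore $\E\Gamma=\tau^2(8c_\eta\int\psi\psi'\,d\mu+o(1))$.

For the variance, remove the atom $x_i$ from $\mu_n$ everywhere in $\Gamma$. This changes $\xi$ by $O(\tau^2)$, and only within distance $\eps$ of $x_i$. On $\Omega_1$, the change in $\Gamma$ is at most
\[
C\eps^m\tau^2\cdot\tau\sqrt{\log n}+Cn^{-1}\tau^2\log n\le Cn^{-1}\tau\sqrt{\log n}.
\]
Off $\Omega_1$ it is at most $Cn^3$. The Efron--Stein inequality gives $\operatorname{Var}\Gamma\le C\tau^4\eps^m\log n=o(\tau^4)$. This proves the last formula.

The same variance bound holds for $\|\xi\|_2^2$, whose mean is $\tau^2\big(\int\eta(|z|)^2dz\int\rho\,d\mu+o(1)\big)$. This proves the first claim.
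\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:floor}}\label{app:approx}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $K\ge r$ with $\sigma_K^\M<\sigma_{K+1}^\M$, and apply Proposition \ref{prop:compare}. For $s\le r$ let
\[
F_s=(b-\eps^2\hat\lambda_s)^{1/2}\sqrt{\rho_\eps}\,\varphi_s .
\]
Lemma \ref{lem:smooth} gives $\|F_s\|_{C^{j_0}}\le C$. On $\X$ we have $|y_s^*-F_s|\le C(|\xi|+|g_s-\varphi_s|)$. Hence $\|y_s^*-F_s\|_\infty\le C\|\Xi\|_\infty$ and $\|y_s^*-F_s\|_2\le C\|\Xi\|_2$. Approximate $F$ by Lemma \ref{lem:rich} with $\varsigma=1$. The first assertion follows from the tail bound for $\|\Xi\|_\infty$, and the second from Markov's inequality for $\|\Xi\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
(1) On $\Omega_0$ the graph is connected, so $y_1^*$ is a multiple of $\sqrt{\hat\rho}$ by a factor of order one. Suppose that $\|\Y_\theta-\Y^*\Or\|_\rF\le c_1\tau$ with $c_1\le1$. Taking the first column of $\Y_\theta\Or^\top$, we find $v\in\R^r$ such that $h=v\cdot f_\theta-\sqrt{\rho_\eps}$ satisfies
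\[
\big\|h-(\sqrt{\hat\rho}-\sqrt{\rho_\eps})\big\|_2\le Cc_1\tau .
\]
In particular $\|h\|_2\le C\tau$ and $\|h\|_\infty\le n$. Since $(\sqrt{\hat\rho}-\sqrt{\rho_\eps})\xi\ge c\xi^2$, Lemma \ref{lem:lln} gives $\langle h,\xi\rangle\ge(c-Cc_1)\tau^2$. But \eqref{eq:dec1} gives $\langle h,\xi\rangle=o(\tau^2)$. This is a contradiction when $c_1$ is a small constant.

(2) Use Proposition \ref{prop:compare} with $t=c$, so that $\hat\lambda_s$ and $\|g_s\|_\infty$ are bounded for $s\le r$. By the eigenvalue equation, $y_s^*$ is the restriction to $\X$ of its Nystr\"om extension
\begin{equation}\label{eq:nystrom}
x\mapsto\frac{(b-\eps^2\hat\lambda_s)^{1/2}}{1-\eps^2\hat\lambda_s}\,\hat\rho(x)^{-1/2}\int k(x,y)g_s(y)\,d\mu_n(y).
\end{equation}
For smooth $\eta$ we have $|\nabla_x^jk|\le C\eps^{-m-j}1_{\{|x-y|\le\eps\}}$. On $\Omega_0$ the extension therefore has $C^j$ norm at most $C\eps^{-j}$. Apply Lemma \ref{lem:rich} with $\varsigma=\eps$.
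\end{proof}

\section{Proof of Theorem \ref{thm:min}}\label{app:min}

Identify $\Y$ with the row-vector-valued function $y=(y_1,\dots,y_r)$ whose value at $x_i$ is $\sqrt n$ times row $i$. Then $\|\Y\|_\rF=\|y\|_2$. Define
\begin{gather*}
G(y)=\int y^\top y\,d\mu_n,\qquad\Sigma=G(y^*)=\operatorname{diag}(b-\eps^2\hat\lambda_s),\\
q(y,y')=\sum_{s\le r}\langle y_s,(\La-\hat\lambda_s)y_s'\rangle,\qquad q(y)=q(y,y).
\end{gather*}
Note that $q(\cdot,y^*)=0$. Since $\A=b\mathbf I-\eps^2\La$,
\begin{equation}\label{eq:loss}
\ell(\Y)=\|G(y)-bI\|_\rF^2+2\eps^2\sum_s\langle y_s,\La y_s\rangle+\|\A\|_\rF^2-rb^2 .
\end{equation}
Completing the square around $\Sigma$ gives
\begin{equation}\label{eq:J}
\J(y):=\eps^{-2}\big(\ell(\Y)-\ell(\Y^*)\big)=\eps^{-2}\|G(y)-\Sigma\|_\rF^2+2q(y).
\end{equation}

Comparison with the zero network in \eqref{eq:loss} shows that every minimizer has $\|y\|_2\le C$. Since $\A$ has bounded operator norm, $\ell$ is $C$-Lipschitz on bounded sets. So if $\F$ approximates a bounded $y'$ within $\eps^2\delta^2$, every minimizer $y$ satisfies
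\begin{equation}\label{eq:compete}
\J(y)\le\J(y')+C\delta^2 .
\end{equation}

We use Proposition \ref{prop:compare} with $K=r$, on an event where $\|\Xi\|_2+\|\xi\|_4\le C\tau$. As in \cite{LuoGT,LST}, we remove the rotation by Procrustes alignment. Call $y$ \emph{aligned} with $y^0$ if $M=\int(y^0)^\top y\,d\mu_n$ is symmetric positive semidefinite. By the polar decomposition, some rotation of $y$ is aligned with $y^0$, and it is a rotation closest to $y^0$. Rotations do not change $\J$.

\begin{lemma}\label{lem:coercive}
Suppose that $G(y^0)=\Sigma$ and $\|y^0-y^*\|_2\le C\tau$. If $y$ is aligned with $y^0$ and $\|y\|_2\le C$, then $h=y-y^0$ satisfies
\[
\J(y)-\J(y^0)\ge c\|h\|_\La^2+4q(h,y^0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:J}, we must show that $\eps^{-2}\|G(y)-\Sigma\|_\rF^2+2q(h)\ge c\|h\|_\La^2$. Let $P$ and $P_0$ be the $L^2(\mu_n)$-projections onto the spans of the components of $y^*$ and of $y^0$. Then $\|P-P_0\|\le C\tau$.

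The spectral gap gives $q(P^\perp h)\ge c\|P^\perp h\|_\La^2$. Next,
\[
q(Ph)=\sum_{i,s\le r}(\hat\lambda_i-\hat\lambda_s)\langle u_i,h_s\rangle^2,\qquad
\langle u_i,h_s\rangle=b^{-1/2}(M-\Sigma)_{is}+O\big((\tau+\eps^2)\|h\|_2\big).
\]
The leading terms cancel in the sum, because $M-\Sigma$ is symmetric. Thus
\begin{equation}\label{eq:qh}
q(h)\ge c\|P^\perp h\|_\La^2-C(\tau+\eps^2)\|h\|_2^2 .
\end{equation}

We have $G(y)=M\Sigma^{-1}M+G(P_0^\perp h)$. The matrix $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$ is positive semidefinite, so $\|\tilde M-I\|_\rF\le\|\tilde M^2-I\|_\rF$. Therefore
\[
\|P_0h\|_2\le C\|M-\Sigma\|_\rF\le C\big(\|G(y)-\Sigma\|_\rF+\|P_0^\perp h\|_2^2\big).
\]
Since $\|h\|_2\le C$ and $\tau$ is small, we obtain $\|h\|_2\le C(\|G(y)-\Sigma\|_\rF+\|P^\perp h\|_2)$. Combine this with \eqref{eq:qh} and $\|Ph\|_\La\le C\|h\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
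Let $y$ correspond to a global minimizer.

\emph{Step 1: a smooth competitor.} Let $F$ be as in the proof of Theorem \ref{thm:main}, so that $G(F)=\Sigma+O(\tau)$. Put
\[
y^0=F\,G(F)^{-1/2}\Sigma^{1/2}=\sqrt{\rho_\eps}\,\varphi^0,\qquad \varphi^0=(\phi_1,\dots,\phi_r)B .
\]
Then $G(y^0)=\Sigma$, and the matrices $B$ and $B^{-1}$ are bounded. Proposition \ref{prop:compare} and \eqref{eq:conj} give
\begin{equation}\label{eq:y0}
\|\sqrt{\hat\rho}\,\varphi^0-y^*\|_\La\le C\tau,\qquad\|y^0-y^*\|_2\le C\tau .
\end{equation}
By Lemma \ref{lem:rich}, \eqref{eq:compete} applies to $y'=y^0$.

\emph{Step 2: parts (1) and (4).} Lemma \ref{lem:coercive}, with $y^*$ in place of $y^0$, gives $\err^2\le C\J(y)$. Also $\J(y^0)=2q(y^0-y^*)\le C\tau^2/\eps^2$. This proves (1). In case (4), the extension \eqref{eq:nystrom} and Lemma \ref{lem:rich} allow $y'=y^*$ in \eqref{eq:compete}, so $\J(y)\le C\delta^2$.

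\emph{Step 3: part (2).} We have $y^0=\sqrt{\hat\rho}\,\varphi^0+\sqrt{\hat\rho}\,\varphi^0\zeta$. By \eqref{eq:conj}, \eqref{eq:y0} and $q(\cdot,y^*)=0$, every $h$ satisfies
\begin{equation}\label{eq:first}
q(h,y^0)=\sum_s\En_n(h_s/\sqrt{\hat\rho},\varphi_s^0\zeta)+O(\tau\|h\|_\La).
\end{equation}
Align $y$ with $y^0$ and take $h=y-y^0$. Its components belong to $\G$, with $F_j=\sqrt{\rho_\eps}\phi_j$, and they are bounded by $C\sqrt n$ on $\X$. Apply \eqref{eq:dec2} with $\psi=\phi_1,\dots,\phi_r$ to get
\[
|q(h,y^0)|\le C\beta\|h\|_2+C(\tau+\omega)\|h\|_\La+Cn^{-5}.
\]
Lemma \ref{lem:coercive} and Young's inequality now yield
\begin{equation}\label{eq:master}
\J(y)-\J(y^0)\ge c\|h\|_2^2-C\beta\|h\|_2-C(\tau+\omega)^2 .
\end{equation}
The left side is at most $C\delta^2$, and $|\err-\|h\|_2|\le C\tau$. This proves (2). Since $\err\le C$, it also proves the upper bound in (3).

\emph{Step 4: a descent direction.} It remains to prove the lower bound in (3). By Theorem \ref{thm:floor}(1), we may assume that $\beta\ge C_2\tau$ for a large constant $C_2$.

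Let $\Pi$ be the $L^2(\rho_\eps\mu)$-projection onto $E=\operatorname{span}(\phi_1,\dots,\phi_r)$, and set $\psi_j=(I-\Pi)(\phi_j/\rho_\eps)$ for $j\le r$. These functions are deterministic and uniformly smooth. We claim that $\varkappa=\max_j\|\psi_j\|_{L^2(\mu)}$ is bounded below. For any $f$, with distances in $L^2(\mu)$,
\[
\operatorname{dist}(f/\rho_\eps,E)\le C\operatorname{dist}(f,E)+C\varkappa\|f\|_{L^2(\mu)}.
\]
Since $1\in E$, the $r+1$ functions $1,\rho_\eps^{-1},\dots,\rho_\eps^{-r}$ all lie within $C\varkappa$ of an $r$-dimensional space. Their limits are linearly independent, because $\rho$ takes infinitely many values. So $\varkappa\ge c$ for small $\eps$.

Let $h^1=\sqrt{\rho_\eps}(\psi_1,\dots,\psi_r)B$. Let $\mathcal W$ be the set of vector functions whose components are combinations of the $\sqrt{\rho_\eps}\phi_j$ and $\sqrt{\rho_\eps}\psi_j$ with coefficients in $[-1,1]$. Every $w\in\mathcal W$ has $\|w\|_\La\le C(1+\sqrt\beta)$, by \eqref{eq:conj}. Note that $\tau\sqrt\beta=\eps\beta$ and $\int\psi_i\phi_j\,d\mu=\int\psi_i\psi_j\rho_\eps\,d\mu$. Then \eqref{eq:first} and Lemma \ref{lem:lln} give
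\begin{gather*}
q(h^1,y^0)=c_\eta\beta\|h^1\|^2_{L^2(\mu)}+o(\beta)+O(\tau)\ge c\beta,\\
|q(w,y^0)|\le C\beta,\qquad|q(w)|\le C(1+\beta)\qquad(w\in\mathcal W).
\end{gather*}

\emph{Step 5: conclusion.} For small $t>0$ put
\[
y^t=(y^0-th^1)\,G(y^0-th^1)^{-1/2}\Sigma^{1/2},
\]
so that $G(y^t)=\Sigma$. Since $\int\rho_\eps\psi_i\phi_j\,d\mu=0$, Chebyshev's inequality gives $\int(h^1)^\top y^0\,d\mu_n=O(n^{-1/2})$. Hence $y^t-y^0=-th^1+C(t^2+tn^{-1/2})w$ for some $w\in\mathcal W$. By \eqref{eq:J} and Step 4,
\[
\J(y^t)-\J(y^0)=4q(y^t-y^0,y^0)+2q(y^t-y^0)\le-ct\beta+Ct^2(1+\beta).
\]
Take $t$ to be a small multiple of $\min\{1,\beta\}$. Then \eqref{eq:compete} with $y'=y^t$, together with \eqref{eq:master}, gives
\[
C\beta\|h\|_2\ge c\beta\min\{1,\beta\}-C(\tau+\omega+\delta)^2 .
\]
The last term is at most half of the one before it. For $\beta\le1$ this follows from $\tau\le\beta/C_2$ and the hypothesis on $\omega+\delta$. For $\beta\ge1$ it follows from $\tau=o(1)$, $\delta\le c$ and $\omega^2\le\beta/\log n$. Hence $\|h\|_2\ge c\min\{1,\beta\}$, with $c$ independent of $C_2$. Finally $\err\ge\|h\|_2-C\tau$, which proves (3) when $C_2$ is large.
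\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

\begin{proof}
All limits are in probability. Let $y=\sqrt nf_{\theta^*}$ and $\psi_j=e_j/\sqrt{\rho_\eps}$, so that $e_j=\sqrt{\hat\rho}\,\psi_j(1+\zeta)$.

\emph{Step 1: fixed functions.} By \eqref{eq:bern} and Chebyshev's inequality, $\En_n(\psi_i,\psi_j)-\En_\mu(\psi_i,\psi_j)\to0$. Expand $\langle e_i,\La e_j\rangle=\En_n(\psi_i+\psi_i\zeta,\psi_j+\psi_j\zeta)$, and use \eqref{eq:dirichlet} and Lemma \ref{lem:lln}. This gives
\begin{equation}\label{eq:matrix}
\langle e_i,\La e_j\rangle\to\int e_i\,\mathcal He_j\,d\mu=\vartheta_j\delta_{ij},\qquad\langle e_i,e_j\rangle\to\delta_{ij}.
\end{equation}
Let $e=(e_1,\dots,e_r)$. The class approximates $\sqrt b\,e\,G(e)^{-1/2}$ within $\eps^3$. Comparison in \eqref{eq:loss} yields
\begin{equation}\label{eq:upper}
G(y)\to bI,\qquad\sum_s\langle y_s,\La y_s\rangle\le b\sum_{j\le r}\vartheta_j+o_{\mathbb P}(1).
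\end{equation}

\emph{Step 2: compactness.} Put $c_{js}=\langle y_s,e_j\rangle$ and $h_s^J=y_s-\sum_{j\le J}c_{js}e_j$. We claim that there are deterministic numbers $\iota_J\to0$ with
\begin{equation}\label{eq:compact}
\|h_s^J\|_2\le\iota_J+o_{\mathbb P}(1)\quad\text{for each fixed }J .
\end{equation}
Take a large $K$ with $\sigma_K^\M<\sigma_{K+1}^\M$. By \eqref{eq:upper} and Proposition \ref{prop:compare}, $y_s$ is within $C(\sigma_K^\M)^{-1/2}+o_{\mathbb P}(1)$ of its projection onto $u_1,\dots,u_K$, with $C$ independent of $K$. That projection is within $o_{\mathbb P}(1)$ of a function with $C^1$ norm at most $C_K$. Such functions form a precompact subset of $C(\M)$, and the span of the $e_j$ is dense in $C(\M)$. Finally, by \eqref{eq:matrix}, $y_s-h_s^J$ is within $o_{\mathbb P}(1)$ of the best approximation of $y_s$ from $e_1,\dots,e_J$. This proves \eqref{eq:compact}.

\emph{Step 3: the action of $\La$.} Fix $j$ and take $J\ge j$. By \eqref{eq:conj},
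\[
\langle h_s^J,\La e_j\rangle=\langle h_s^J/\sqrt{\hat\rho},T_n\psi_j\rangle+\En_n(h_s^J/\sqrt{\hat\rho},\psi_j\zeta).
\]
We have $\|h_s^J\|_\La=O_{\mathbb P}(1)$ by \eqref{eq:matrix} and \eqref{eq:upper}, and $\omega\to0$. Use Lemma \ref{lem:lln} for the first term, and \eqref{eq:dec2} with $F_i=e_i$ for the second. This gives
\[
|\langle h_s^J,\La e_j\rangle|\le O_{\mathbb P}(1)\|h_s^J\|_2+o_{\mathbb P}(1),
\]
where the factor $O_{\mathbb P}(1)$ does not depend on $J$. Let $n\to\infty$ and then $J\to\infty$. By \eqref{eq:matrix} and \eqref{eq:compact},
\[
\langle y_s,\La e_j\rangle-\vartheta_jc_{js}\to0 .
\]
Expanding the inequality $\langle h_s^J,\La h_s^J\rangle\ge0$ now gives, for each fixed $J$,
\begin{equation}\label{eq:lower}
\langle y_s,\La y_s\rangle\ge\sum_{j\le J}\vartheta_jc_{js}^2-o_{\mathbb P}(1).
\end{equation}

\emph{Step 4: conclusion.} Let $w_j=b^{-1}\sum_sc_{js}^2$ and $J>r$. Since $G(y)\to bI$, Bessel's inequality gives $w_j\le1+o_{\mathbb P}(1)$. By \eqref{eq:compact}, $\sum_{j\le J}w_j=r+O(\iota_J^2)+o_{\mathbb P}(1)$. By \eqref{eq:upper} and \eqref{eq:lower}, $\sum_{j\le J}\vartheta_jw_j\le\sum_{j\le r}\vartheta_j+o_{\mathbb P}(1)$. Subtracting $\vartheta_{r+1}\sum_{j\le J}w_j$, we find
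\[
\sum_{j\le r}(\vartheta_{r+1}-\vartheta_j)(1-w_j)\le C\iota_J^2+o_{\mathbb P}(1).
\]
Since $J$ is arbitrary, $w_j\to1$ for $j\le r$. Hence $\|h_s^r\|_2\to0$ for each $s$. The matrix $\mathbf C=(c_{js})_{j,s\le r}$ therefore satisfies $\|y-e\mathbf C\|_2\to0$ and $\mathbf C^\top\mathbf C\to bI$. Taking $\Or$ to be the orthogonal polar factor of $\mathbf C$ completes the proof.
\end{proof}

\end{document}
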